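# Locally Private Testing under Affine Nuisance Groups: Maximal Invariants and Tight Dependence on A Priori Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypothesis testing under pure $\epsilon$-local differential privacy, $\epsilon\le1$, when data in $\mathbb R^d$ have been moved by an unknown element $g$ of a real algebraic group $G$ of affine maps. Both $g$ and $g^{-1}$ have norm at most $R$. The hypotheses are compact families of regular densities (bounded, with polynomial tails and a mild continuity property) whose $G$-orbits are disjoint. For every such problem we determine the number of users needed, up to factors independent of $R$ and $\epsilon$.

The answer is governed by two subgroups $V_1\subseteq V_2$ of $G$, built from the stabilizer of a single observation. If the law of an observation's $V_2$-orbit separates the hypotheses, the cost is $\Theta(1/\epsilon^2)$, even for $R=\infty$. If only the $V_1$-orbit does, it is $\Theta(\log\log R/\epsilon^2)$. Otherwise it is $\Theta(\log R/\epsilon^2)$. Our tests ask each user for one bit, and our lower bounds hold for fully interactive protocols.

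## 1 Introduction

In the local model of differential privacy (Warner, 1965; Kasiviswanathan et al., 2008), each user randomizes her datum before anyone else sees it. Gaboardi, Rogers and Sheffet (2018) brought the $Z$-test and Gaussian confidence intervals to this model. Their algorithms need a priori bounds on the parameters, and a packing argument shows that locating a mean in $[-R,R]$ takes $\Omega(\log R/\epsilon^2)$ users. They also point out a structural obstacle. A trusted curator can cancel an unknown mean by subtracting one observation from another, but no local user holds two observations.

This obstacle concerns much of classical statistics. Nuisance parameters are usually removed by invariance, and differences, ratios and residuals all combine several observations. Packing does not tell us whether their loss matters, because a test outputs one bit and need not locate anything. Which invariant problems can be solved locally without a priori bounds, and what do the others cost?

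We consider i.i.d. data with law $gP$. The *shape* $P$ belongs to one of two families $\mathcal P_0,\mathcal P_1$, and the task is to decide which. The nuisance parameter $g$ lies in a group $G$ of affine maps and has size at most $R$. Without privacy, $R$ is irrelevant, since $d+1$ observations provide an affine frame. By subsample-and-aggregate (Nissim et al., 2007), it is also irrelevant in the central model.

**Our Contribution.** We answer the question for all real algebraic groups $G$ and all compact families of regular shapes, under pure privacy with $\epsilon\le1$. From $G$ alone we construct subgroups $V_1\subseteq V_2$. Call the hypotheses *$V$-confounded* if some null law and some alternative law give the same distribution to the orbit $VX$ of one observation $X$. Theorem 11 gives the following classification.

| The hypotheses are | Users needed |
|---|---|
| not $V_2$-confounded | $\Theta(1/\epsilon^2)$ |
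| $V_2$-confounded but not $V_1$-confounded | $\Theta(\log\log R/\epsilon^2)$ |
| $V_1$-confounded | $\Theta(\log R/\epsilon^2)$ |

No other rate occurs, and revisiting users never changes the rate. The constants depend on $d$, $G$ and the shapes, and we do not track them. We draw three consequences.

- Bounds are unnecessary for every problem with group $G$ exactly when the triangular part of $G$ acts freely on almost every single observation (Corollary 12).
- Suppose each user holds $m$ observations and $G$ is the full affine group. Let $k$ be the largest dimension in which two inequivalent regular shapes share an affine projection. The dependence on $R$ is $\log R$ for $m\le k$, is $\log\log R$ for $m=k+1$, and disappears for $m\ge k+2$ (Corollary 13).
- A continuous invariant parameter of a compact regular model has arbitrarily short confidence intervals, with no a priori bound, exactly when it is determined by the law of $V_2X$ (Corollary 14).

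### 1.1 Our Techniques: Overview

**Basic Tools.** Up to a compact factor, $G$ is a triangular group $S=NA$. Here $N$ consists of shifts and shears, and $A$ of coordinate scalings. The compact factor can be absorbed into the shapes. All our queries are randomized responses.

**Tests That Do Not Locate the Data.** Modulo $V_1$, an observation is a sample from a location–scale family on a nilpotent group. Users round its coordinates, one at a time, to randomly shifted grids. Most users reach the same grid point and can subtract it, although the analyst never learns it. The grid widths must match the unknown scales. Modulo $V_2$, each user can read these scales from her own datum. Modulo $V_1$, the analyst finds them by binary search over $O(\log R)$ candidates.

**The General Case.** When neither quotient suffices, we locate $g$ by a search that recovers from its own errors.

**Lower Bounds.** For a query $f$ and a point $z$, the function $g\mapsto f(gz)$ is constant along the stabilizer of $z$. The query's expectation averages these functions over $z$. We show that, under a nearly invariant prior, the average becomes nearly invariant under the group that the stabilizers generate. Unipotent stabilizers give an error $R^{-c}$. Scaling stabilizers give $(\log R)^{-c}$. An error $\gamma$ forces about $\log(1/\gamma)/\epsilon^2$ users.

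### 1.2 Related Work

The closest works are Gaboardi et al. (2018) and Joseph, Kulkarni, Mao and Wu (2019), both on one-dimensional Gaussian estimation. The latter find location and scale from residues on dyadic grids, an idea that our rounding and scale search build on. In the central model, Karwa and Vadhan (2018) remove a priori bounds using approximate privacy, and Bie et al. (2022) remove them using $d+1$ public samples. Section 5 is a variant of the recursive preconditioning of Kamath et al. (2019).

Joseph, Mao, Neel and Roth (2019) find optimal local tests between convex hypotheses. Group orbits are generally not convex. Lemma 17 combines the product structure of transcripts, used there and by Duchi and Rogers (2019), with a statistical-dimension argument (Feldman, 2017). Its second-moment bound plays the role of local group privacy (Bun et al., 2018).

Nearly invariant priors and the passage to a triangular subgroup come from the Hunt–Stein theory (Kiefer, 1957; Lehmann and Romano, 2005, Chapter 8). We also borrow three ideas from harmonic analysis: cross-sections of unipotent actions (Corwin and Greenleaf, 1990, Section 3.1), smoothing by repeated convolution on nilpotent groups (Christ, 1985), and the contraction argument of Mautner (1957). We prove the versions we need. We know of no published classification of invariant testing problems under local privacy.

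## 2 Preliminaries

We identify an affine map $g$ with its matrix acting on $(1,x)\in\mathbb R^{d+1}$, and put $\|g\|=\max(\|g\|_{\rm op},\|g^{-1}\|_{\rm op})$. We write $|\cdot|$ for Euclidean norms and $gP$ for the law of $gZ$ when $Z\sim P$. Throughout, $0<\epsilon\le1$. Positive constants $c,C$, and those hidden in $O,\Omega,\Theta$, may change between occurrences. They depend only on the group and the shapes.

**Definition 1 (Local privacy).** In a protocol, users publish finitely many messages from a countable alphabet. Each speaker is determined by public coins and earlier messages, and may have spoken before. The protocol is *$\epsilon$-LDP* if, for every value of the public coins, changing one datum changes each transcript's probability by a factor of at most $e^\epsilon$. It is *one-shot* if nobody speaks twice.

**Definition 2 (Admissible group).** A closed group $G$ of invertible affine maps is *admissible* if, in suitable affine coordinates, $G=NAK$, where:

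- $K$ is a compact subgroup;
- $N$ is a closed connected group of maps of the form $(hx)_i=x_i+(\text{an affine function of }x_1,\dots,x_{i-1})$;
- $A$ is a closed connected group of positive diagonal maps $(ax)_i=a_ix_i$ that normalizes $N$.

We put $S=NA$, and write $\mathfrak n$ for the Lie algebra of $N$.

Every real algebraic group of affine maps is admissible. The Levi and Iwasawa decompositions give $G=NAK$ with $N$ unipotent and $A$ diagonalizable over $\mathbb R$. The group $NA$ preserves a full flag of affine functions starting with the constants (Borel, 1991, §15). Eigenfunctions of $A$ adapted to this flag are the required coordinates. Changing coordinates changes $\|g\|$ by a bounded factor.

**Definition 3 (Regular law).** A law $P$ on $\mathbb R^d$ is *regular* if it has a bounded density and, for some $c,C>0$,
$$P(|Z|>t)\le Ct^{-c}\quad(t>0),\qquad d_{\rm TV}(gP,P)\le C|g-I|^c\quad(g\in G).$$

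Examples include nondegenerate Gaussians, multivariate $t$ laws, uniform laws on convex bodies, and finite mixtures of these. Regularity is preserved by $G$. A sample label, as in a two-sample test, can be encoded in an extra coordinate that $G$ fixes.

**Definition 4 (Testing problem).** A *problem* consists of an admissible $G$ and nonempty families $\mathcal P_0,\mathcal P_1$ of regular laws, compact in total variation, with $G\mathcal P_0\cap G\mathcal P_1=\emptyset$. A test must output $j$ with probability at least $2/3$ whenever the data are i.i.d. from $gP$ with $P\in\mathcal P_j$, $g\in G$ and $\|g\|\le R$. The least number of users of an $\epsilon$-LDP test is $n^*(R,\epsilon)$.

**Useful Bounds.** A compact family of laws with densities is uniformly tight. It is also uniformly absolutely continuous: sets of small volume have uniformly small probability. The map $(g,P)\mapsto gP$ is continuous in total variation on such laws. In particular, $\mathcal Q=K\mathcal P_0\cup K\mathcal P_1$ is compact.

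**Fact 5.** Let $Z$ have a bounded density and satisfy $\Pr[|Z|>t]\le Ct^{-c}$. If $\varphi$ is a semialgebraic function defined almost everywhere, then $\Pr[|\varphi(Z)|>t]\le C't^{-c'}$ for some $c',C'>0$.

*Proof.* The function $\varphi$ satisfies a nontrivial polynomial equation with polynomial coefficients (Bochnak et al., 1998, Lemma 2.5.2). If $q$ is the leading coefficient, then $|\varphi(z)|\le C(1+|z|)^C/|q(z)|$. In the ball of radius $r\ge1$, the set $\{|q|\le\eta\}$ has volume at most $Cr^C\eta^c$. To see this, make $q$ monic in one variable by a linear substitution and a rescaling, and factor it in that variable. Take $1/\eta$ to be a small power of $t$, and $r$ a still smaller one. ∎

Let $V\subseteq N$ be a closed connected subgroup with Lie algebra $\mathfrak v$. The map $\exp:\mathfrak v\to V$ and its inverse are polynomial, and they identify Lebesgue measure with Haar measure. Let $\mathfrak v=\mathfrak v^1\supseteq\mathfrak v^2\supseteq\cdots$ be the lower central series, and choose complements $\mathfrak v^j=\mathfrak w_j\oplus\mathfrak v^{j+1}$. Let $\Lambda_r$ multiply $\mathfrak w_j$ by $r^j$. For $r\ge1$, let $\mu_r^V$ be uniform on $\exp\Lambda_r([-1,1]^{\dim V})$, in a basis adapted to these complements. Its support has norm at most $Cr^C$.

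**Fact 6.** Let $h\in V$.

1. If $H\sim\mu_r^V$, then $d_{\rm TV}(Hh,H)\le C\|h\|^C/r$.
2. For any fixed compact symmetric generating set of $V$, the element $h$ is a product of at most $C\|h\|^C$ generators. All partial products have norm at most $C\|h\|^C$.

*Proof.* A bracket of elements of $\mathfrak w_{j_1},\dots,\mathfrak w_{j_p}$ and at least one copy of $\log h$ lies in $\mathfrak v^{j_1+\dots+j_p+1}$. The Baker–Campbell–Hausdorff (BCH) formula therefore gives
$$\Lambda_{1/r}\log(\exp(\Lambda_rx)h)=x+O(\|h\|^C/r)$$
on the cube. Translation preserves volume, so part 1 follows.

For part 2, some power of the generating set contains a neighbourhood of the identity, by Baire's theorem. Write $h=\exp(\ell^{-1}\log h)^\ell$ with $\ell=\lceil C(1+|\log h|)\rceil$. A product of $p$ bounded unitriangular matrices has norm $O(p^d)$. ∎

### 2.1 Existing Locally Private Mechanisms

For constant accuracy and constant failure probability, each of the following tasks takes $O(1/\epsilon^2)$ fresh users, who send one bit each.

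*Probabilities.* Randomized response estimates the probability of any publicly specified set.

*Collisions.* For a public, possibly random, countable partition, we can estimate the probability that two independent observations share a cell. Draw the partition and give its cells independent random signs. The square of the mean sign of an observation has this collision probability as its expectation (Alon et al., 1999). Estimate that mean by randomized response, and average its square over constantly many draws.

The third task uses the minimum-distance method of Yatracos (1985).

**Claim 7.** Let $\mathcal K_0,\mathcal K_1$ be fixed compact sets of laws at total variation distance at least $\Delta>0$. Suppose a public function of the datum has law within $\Delta/10$ of $\mathcal K_j$. Then $O(1/\epsilon^2)$ nonadaptive randomized responses identify $j$ with probability $0.9$.

*Proof.* Put $\delta=\Delta/10$ and take finite $\delta$-nets of both sets. For each pair of net points, one from each set, choose an event on which they differ by at least $\Delta$. Estimate all these probabilities to within $\delta$. Some net point of $\mathcal K_j$ matches every estimate to within $3\delta$. No net point of the other set can, since $6\delta<\Delta$. ∎

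We also use noisy binary search (Feige et al., 1994). It locates a target among $M$ ordered positions, with failure probability $\beta$, using $O(\log(M/\beta))$ comparisons. Each comparison may err independently with probability at most $1/3$.

## 3 Two Invariants of a Single Observation

For $x\in\mathbb R^d$, let $N_x$ be its stabilizer in $N$, with Lie algebra $\mathfrak n_x=\{\xi\in\mathfrak n:\xi(1,x)=0\}$. Then $N_x=\exp\mathfrak n_x$.

**Lemma 8.** There are $J\subseteq\{1,\dots,d\}$ and an $S$-invariant semialgebraic set $\mathcal X\subseteq\mathbb R^d$, with null complement, such that the following hold for $x\in\mathcal X$.

1. The dimension of $\mathfrak n_x$ is the smallest possible.
2. The orbit $Nx$ contains exactly one point $y(x)$ whose coordinates in $J$ vanish. Its other coordinates are nonzero.
3. We have $x=\nu(x)y(x)$ for a semialgebraic map $\nu:\mathcal X\to N$.

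*Proof.* Let $N_i(x)$ be the connected subgroup of $N$ fixing the first $i$ coordinates of $x$. All their dimensions are minimal on an $S$-invariant set $\mathcal X'$, whose complement is a proper algebraic set. Let $J$ contain those $i$ for which $\dim N_i(x)<\dim N_{i-1}(x)$ on $\mathcal X'$.

The map $h\mapsto(hx)_i-x_i$ is a homomorphism $N_{i-1}(x)\to\mathbb R$ with kernel $N_i(x)$. It is onto for $i\in J$ and zero otherwise. We can therefore set the coordinates in $J$ to zero, in increasing order. If $y$ and $hy$ both vanish on $J$, induction gives $h\in N_i(y)$ for all $i$, so $hy=y$.

Orbits in $\mathcal X'$ have dimension $|J|$. Hence, for $l\notin J$, the semialgebraic set $\{x:y_l(x)=0\}$ has dimension at most $d-1$. It is $S$-invariant because $y(hax)=ay(x)$ for $h\in N$, $a\in A$. Remove these sets to obtain $\mathcal X$. Semialgebraic choice provides $\nu$. ∎

A *weight vector* is a nonzero $\xi\in\mathfrak n$ with $a\xi a^{-1}=\chi(a)\xi$ for all $a\in A$, and $\chi$ is its *weight*. Since $A$ is diagonal, weight vectors span $\mathfrak n$.

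**Definition 9.** Let $A_0=\{a\in A:a_l=1\text{ for all }l\notin J\}$. Let $\mathfrak e$ be the Lie algebra generated by the weight vectors whose weights are nontrivial on $A_0$. Put
$$\mathfrak v_1=\operatorname{span}\{\mathfrak n_x:x\in\mathcal X\},\qquad\mathfrak v_2=\mathfrak v_1+\mathfrak e,\qquad V_j=\exp\mathfrak v_j,\qquad E=\exp\mathfrak e.$$

These subgroups are normal in $S$. For $V_1$, this follows from the invariance of $\mathcal X$. For $E$, a weight vector whose weight is trivial on $A_0$ brackets each generator of $\mathfrak e$ to another generator or to zero. By continuity, the span defining $\mathfrak v_1$ can be computed over any dense subset of $\mathcal X$.

Fix $V\in\{V_1,V_2\}$. Choose a basis $\xi_1,\dots,\xi_q$ of $\mathfrak n/\mathfrak v$ consisting of weight vectors and ordered along the lower central series. Call the weights $\chi_i$. Exponential coordinates identify $N/V$ with $\mathbb R^q$, with product
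$$(b*b')_i=b_i+b_i'+Q_i(b_{<i},b'_{<i}),\qquad Q_i(0,\cdot)=0,$$
for polynomials $Q_i$. The group $A$ acts by automorphisms, $(a\cdot b)_i=\chi_i(a)b_i$.

The element $\nu(x)$ is unique modulo $N_{y(x)}\subseteq V$. Write $m(x)\in\mathbb R^q$ for its class, and define
$$T_V(x)=(m(x),y(x))\in\mathbb R^q\times(\mathbb R\setminus\{0\})^{d-|J|}.$$
The fibres of $T_V$ are exactly the $V$-orbits in $\mathcal X$, so $T_V$ is a maximal invariant of one observation. If $s=ha\in S$ and $b$ is the class of $h$, then
$$T_V(sx)=\big(b*(a\cdot m(x)),\,ay(x)\big).\tag{1}$$

Thus $S$ acts on the values of $T_V$. We say that $s$ *acts boundedly* if $b$, all $\log\chi_i(a)$, and all $\log a_l$ with $l\notin J$ are $O(1)$. These logarithms are linear in $\log a$. Such an $s$ therefore acts in (1) as some element of a fixed compact subset of $S$ does.

A problem is **$V$-confounded** if $T_VP_0=T_VP_1$ for some $P_0\in G\mathcal P_0$ and $P_1\in G\mathcal P_1$.

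**Lemma 10.**

1. The laws of $m(Z)$, for $Z\sim P\in\mathcal Q$, are uniformly absolutely continuous.
2. If the problem is not $V$-confounded, then $T_VG\mathcal P_0$ and $T_VG\mathcal P_1$ are at positive total variation distance.
3. The sets $G\mathcal P_0$ and $G\mathcal P_1$ are at positive total variation distance.

*Proof.* (1) Let $B\subseteq\mathbb R^q$ be null. Since $N$ preserves volume, the volume of $\{x:m(hx)\in B\}$ is the same for all $h\in N$. For each $x$, the set of $h$ with $m(hx)\in B$ is null. By Fubini, that common volume is zero. So $m(Z)$ has a density, and compactness gives uniformity.

(2) By (1), it suffices to minimize $d_{\rm TV}(T_VsP_0,T_VP_1)$ over $s\in S$ and $P_j\in K\mathcal P_j$. We show that $s$ acts boundedly whenever this distance is below $1/2$. An infimum of zero would then be attained.

Take a compact set $\mathcal C$ of values of $T_V$ that has probability at least $0.9$ throughout $\mathcal Q$. The set $\mathcal C\cap s^{-1}\mathcal C$ has $T_VP_0$-probability at least $0.3$. Any one of its points shows that $\log a_l=O(1)$ for $l\notin J$. Its projection $B$ to $\mathbb R^q$ has volume at least $c$, by part 1.

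Fix $m\in B$. The set $m^{-1}*B$ is bounded and has volume at least $c$. For each $i$, it therefore contains a point whose $i$th coordinate is at least a constant in absolute value. Also
$$a\cdot(m^{-1}*B)=(b*(a\cdot m))^{-1}*(b*(a\cdot B))$$
is bounded. Hence $\chi_i(a)\le C$. The same argument for $s^{-1}$ gives $\chi_i(a)\ge c$. Finally, $b$ is bounded because $a\cdot m$ and $b*(a\cdot m)$ are.

(3) If $d_{\rm TV}(gP_0,P_1)<1/2$ with $P_j\in\mathcal P_j$, then each of $g,g^{-1}$ maps a subset of a fixed ball, of volume at least $c$, into that ball. Such a subset contains the vertices of a simplex of volume bounded below. Hence $\|g\|\le C$, and compactness applies again. ∎

**Theorem 11 (Classification).** Fix a problem as in Definition 4. For all sufficiently large $R$ and all $0<\epsilon\le1$,
$$
\epsilon^2\,n^*(R,\epsilon)=
\begin{cases}
\Theta(1)&\text{if the problem is not }V_2\text{-confounded},\\
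\Theta(\log\log R)&\text{if it is }V_2\text{-confounded but not }V_1\text{-confounded},\\
\Theta(\log R)&\text{if it is }V_1\text{-confounded}.
\end{cases}
$$
The upper bounds are attained by one-shot protocols with one-bit messages. In the first case the protocol is noninteractive and works for $R=\infty$.

The upper bounds are Theorems 15 and 16. The lower bounds are Theorem 22. We first give the consequences.

**Corollary 12.** All problems with group $G$ have $n^*=O(1/\epsilon^2)$ if and only if $S$ acts freely on $\mathcal X$. They all have $n^*=O(\log\log R/\epsilon^2)$ if and only if $N$ acts freely on $\mathcal X$.

*Proof.* If $V_j$ is trivial, no problem is $V_j$-confounded. Otherwise take $h\ne I$ in $V_j$, let $P_0$ be standard Gaussian, and put $P_1=(P_0+hP_0)/2$. A mixture of two distinct Gaussians is not Gaussian, so this is a $V_j$-confounded problem.

By definition, $V_1$ is trivial exactly when $N$ acts freely. By Lemma 8, the stabilizer of $y(x)$ in $S$ is $N_{y(x)}A_0$. If $\mathfrak e=0$, then $A_0$ commutes with $N$ and fixes every $\nu(x)y(x)$, so it is trivial. Thus $V_2$ is trivial exactly when $S$ acts freely. ∎

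For example, translations act freely, so they never require bounds. Linear regression lies at the other extreme. There $N$ adds an arbitrary affine function of continuous covariates to the response. The affine functions that vanish at a covariate value span $\mathfrak n$ as that value varies, so $V_1=N$. Every problem whose hypotheses share a covariate distribution then costs $\Theta(\log R/\epsilon^2)$.

**Corollary 13.** Let $P_0,P_1$ be laws on $\mathbb R^d$, regular for the full affine group and not affine images of each other. Let $k\in\{0,\dots,d-1\}$ be the largest integer such that $\pi_0P_0=\pi_1P_1$ for some surjective affine maps $\pi_0,\pi_1:\mathbb R^d\to\mathbb R^k$. Suppose each user holds a fixed number $m$ of independent observations from $gP_j$, protected together, where $g$ is affine and $\|g\|\le R$. Then
$$\epsilon^2n^*=\Theta(\log R)\ \text{ if }m\le k,\qquad\Theta(\log\log R)\ \text{ if }m=k+1,\qquad\Theta(1)\ \text{ if }m\ge k+2.$$

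*Proof.* Apply Theorem 11 to $P_j^{\otimes m}$, with the affine group acting simultaneously on the $m$ points. Let block $i$ consist of their $i$th coordinates. Row $i$ of $N$ adds to this block an affine function of the earlier coordinates, which has $i$ parameters.

At a generic tuple, row $i$ moves its block in $\min(i,m)$ dimensions. Its stabilizer is trivial for $i\le m$. For $i>m$, the stabilizers span the row, since a generic hyperplane of $\mathbb R^{i-1}$ contains $m$ points in general position. So $V_1$ consists of the rows $i>m$.

Coordinates outside $J$ occur exactly in blocks $i<m$. Thus $A_0$ scales the blocks $i\ge m$, and $V_2$ consists of those rows.

It follows that the $V_1$-orbit records the first $\min(m,d)$ coordinates of every point, and the $V_2$-orbit the first $\min(m-1,d)$. The problem is $V_1$-confounded exactly when $k\ge m$, and $V_2$-confounded exactly when $k\ge m-1$. ∎

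When $d=1$ we have $k=0$. The threshold $m=2$ is then the point at which a user can form a pairwise difference herself.

**Corollary 14.** Let $G$ be admissible and $\mathcal P$ a compact family of regular laws. Let $\theta:G\mathcal P\to\mathbb R$ be $G$-invariant and continuous in total variation. The following are equivalent.

1. For every $\tau>0$, some $\epsilon$-LDP protocol returns an interval of length at most $\tau$ that covers $\theta(P)$ with probability at least $2/3$ for all $P\in G\mathcal P$.
2. $\theta(P)$ is a function of $T_{V_2}P$.

*Proof.* Assume (2). For each $t$, the families $\{\theta\le t\}$ and $\{\theta\ge t+\tau/3\}$ in $\mathcal P$ are compact and not $V_2$-confounded. Test between them at each point of a finite grid of spacing $\tau/3$ that covers the range of $\theta$. Amplify by majority vote so that all tests succeed with probability $2/3$. The values of $\theta$ consistent with all answers lie in an interval of length at most $\tau$.

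If (2) fails, a short enough interval distinguishes a $V_2$-confounded pair for every $R$. This contradicts Theorem 11. ∎

## 4 Testing without Locating the Data

Suppose the problem is not $V$-confounded, where $V\in\{V_1,V_2\}$. To *round at width $w$* is to round down to the grid $w(\mathbb Z+u)$, with a fresh public uniform $u\in[0,1]$. An interval of length $\ell$ rounds to a single value with probability at least $1-\ell/w$.

The algorithm defines quantities that a user computes from her datum $x$ and the public history. She does not publish them. They are defined arbitrarily for $x\notin\mathcal X$. The constants $C_0,C_1,\dots,C_q$ are chosen sufficiently large, in that order.

> **Algorithm 1: Rounding Test**
>
> 1. For $l\notin J$, let $\lambda_l$ be $\log|y_l(x)|$ rounded at width $C_0$. Set $p=0\in N/V$.
> 2. For $i=1,\dots,q$:
>    - Set $W_i=(p^{-1}*m(x))_i$.
>    - Obtain a width $w_i$ as described below.
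>    - Let $t_i$ be $W_i$ rounded at width $C_iw_i$, and set $p\leftarrow p*(t_i\xi_i)$.
> 3. By a fixed rule, choose $\hat a\in A$ minimizing $\sum_{l\notin J}(\log\hat a_l-\lambda_l)^2+\sum_i(\log\chi_i(\hat a)-\log w_i)^2$.
> 4. Apply Claim 7 to $X'=\big(\hat a^{-1}\cdot(p^{-1}*m(x)),\ \hat a^{-1}y(x)\big)$.

*Widths for $V=V_2$.* Every $\chi_i$ is trivial on $A_0$. Hence $\log\chi_i(a)$ is a fixed linear combination of the $\log a_l$, $l\notin J$. Let $\log w_i$ be the same combination of the $\lambda_l$.

*Widths for $V=V_1$.* Use a randomly shifted grid of values of $\log w$ in $[-C\log R,C\log R]$, with large constant spacing. Declare $w$ large if the estimated collision probability of $W_i$, rounded at width $w$, exceeds $1/2$. Find the transition by noisy binary search, and let $w_i$ be an adjacent grid value.

**Theorem 15.** Algorithm 1 is one-shot and $\epsilon$-LDP. If the problem is not $V_2$-confounded, it solves the problem for $R=\infty$, noninteractively, with $O(1/\epsilon^2)$ users. If the problem is not $V_1$-confounded, it solves it with $O(\log\log R/\epsilon^2)$ users.

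*Proof.* Each query is a randomized response from a fresh user, which proves privacy. For $V=V_2$, only Step 4 asks any queries.

Write a datum as $X=haZ$, where $Z\sim P\in K\mathcal P_j$ and $\|ha\|\le CR$. Let $b$ be the class of $h$. Let $\Delta\le1$ be the distance in Lemma 10(2), and put $\delta=\Delta/20$. Fix a compact set $\mathcal C$ such that $\Pr[T_V(Z)\in\mathcal C]\ge1-\delta$ throughout $\mathcal Q$. Call a datum *typical* if $T_V(Z)\in\mathcal C$. Each of the constantly many steps below is given a small enough failure probability that the total is at most $0.1$.

For typical data, $\log|y_l(X)|=\log a_l+O(1)$. If $C_0$ is large, all typical data give the same $\lambda_l=\log a_l+O(1)$.

We claim that, after iteration $i$:

- all typical data give the same $p$ and the same $w_1,\dots,w_i$;
- $w_{i'}=\Theta(\chi_{i'}(a))$ for $i'\le i$;
- the first $i$ coordinates of $\beta=a^{-1}\cdot(p^{-1}*b)$ are $O(1)$.

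Assume this after iteration $i-1$. By (1), typical data satisfy
$$W_i=\chi_i(a)\big(\beta_i+m_i(Z)+Q_i(\beta_{<i},m_{<i}(Z))\big)=\chi_i(a)(\beta_i+O(1)).\tag{2}$$
For $V=V_2$, the assertion about $w_i$ follows from the one about the $\lambda_l$.

For $V=V_1$, the collision probability at width $w$ is $\kappa(w)=\mathbb E(1-|W_i-W_i'|/w)_+$, where $W_i'$ is an independent copy. By (2), $\kappa(w)\ge0.8$ when $w\ge C\chi_i(a)$. In the other direction, requiring a typical $W_i$ to lie in an interval of length $2w$ confines $m(Z)$ to a set of volume $O(w/\chi_i(a))$. Lemma 10(1) then gives $\kappa(w)\le2\delta+0.1\le0.2$ when $w\le\chi_i(a)/C$.

With high probability the search grid misses the remaining interval of values of $\log w$, which has bounded length. Every comparison with $\chi_i(a)$ can then be made with error at most $1/3$, using $O(1/\epsilon^2)$ users. Since $|\log\chi_i(a)|=O(\log R)$, noisy binary search finds $w_i=\Theta(\chi_i(a))$ with $O(\log\log R)$ comparisons.

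In either case, (2) shows that for large $C_i$ all typical data give the same $t_i=\chi_i(a)(\beta_i+O(1))$. The update leaves $\beta_{<i}$ unchanged and subtracts $t_i/\chi_i(a)$ from $\beta_i$. This completes the induction.

The objective in Step 3 is $O(1)$ at $a$, and hence at $\hat a$. So $a'=\hat a^{-1}a$ acts boundedly. For typical data,
$$X'=\big((a'\cdot\beta)*(a'\cdot m(Z)),\ a'y(Z)\big).$$
The law of $X'$ is therefore within $\delta$ of $T_VsP$ for some $s$ in a fixed compact set $S_0\subseteq S$. The compact sets $T_VS_0K\mathcal P_0$ and $T_VS_0K\mathcal P_1$ are at distance at least $\Delta$, so Claim 7 applies. ∎

## 5 Dealing with the General Case

We now locate $g$ up to a bounded transformation. Put $D=d+1$ and $\tilde Z=(1,Z)$. By tightness and uniform absolute continuity, there is $r\ge1$ such that every shape and every unit $u\in\mathbb R^D$ satisfy
$$\Pr[|\tilde Z|>r]\le0.01,\qquad\Pr[|\langle u,\tilde Z\rangle|<1/r]\le0.01.\tag{3}$$
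Let $\eta=1/(20Dr)$, and fix a finite $\eta/(8r^3)$-net of the unit sphere.

> **Algorithm 2: Affine Search**
>
> 1. Set $B=I$. Repeat $C\log R$ times, with $Y=B(1,X)$:
>    - Estimate $\Pr[|Y|>4r]$, and $\Pr[|\langle u,Y\rangle|<\eta]$ for each $u$ in the net, to within $0.1$.
>    - If the first estimate exceeds $1/2$, set $B\leftarrow B/2$.
>    - Otherwise, if the estimate for some $u$ exceeds $1/2$, set $B\leftarrow(I+uu^\top)B$ for one such $u$.
> 2. Choose $\hat g\in G$ with $\|B\hat g\|\le C'$, if one exists. Apply Claim 7 to $\hat g^{-1}X$.

**Theorem 16.** Algorithm 2 is one-shot and $\epsilon$-LDP. For suitable constants, it solves every problem with $O(\log R/\epsilon^2)$ users.

*Proof.* Again each user sends one randomized response. With $O(1/\epsilon^2)$ users per iteration, all estimates in that iteration are accurate except with probability $0.05e^{-3D}$. Put $\Gamma=Bg$ and
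$$\Psi=2D\log^+\|\Gamma\|_{\rm op}-\log|\det\Gamma|.$$
Initially $\Psi=O(\log R)$. No iteration increases it by more than $3D$. When the estimates are accurate, (3) leaves three cases.

- If $B$ is halved, then $\|\Gamma\|_{\rm op}\ge2$ beforehand, and $\Psi$ falls by $D\log2$.
- If $B$ is stretched along $u$, then $|\Gamma^\top u|\le r\eta$. The determinant doubles and the norm grows by at most $r\eta$. So $\Psi$ changes by at most $0.1-\log2<-1/2$.
- If nothing changes, then $\|\Gamma\|_{\rm op}\le4r^2$, and $|\Gamma^\top u|\ge\eta/r$ on the net. The least singular value of $\Gamma$ is at least $\eta/(2r)$, so $\Psi\le C$.

Hence $\mathbb E[e^{\Psi_{t+1}}\mid\text{past}]\le0.7e^{\Psi_t}+C$. After $O(\log R)$ iterations, $\Psi=O(1)$ with probability $0.9$.

Since $\Psi\ge D\log^+\|\Gamma\|_{\rm op}$ and $\Psi\ge-\log|\det\Gamma|$, this gives $\|Bg\|\le C'$. Thus $\hat g$ exists and $\|\hat g^{-1}g\|\le C'^2$. Lemma 10(3) and Claim 7 finish the proof. ∎

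## 6 Lower Bounds

All three lower bounds come from one lemma. It converts a bound on a single query into a bound on fully interactive protocols.

**Lemma 17.** Let $g\sim\Pi$, and suppose that every measurable $f:\mathbb R^d\to[-1,1]$ satisfies
$$\mathbb E_g\big(\mathbb E_{gP_0}f-\mathbb E_{gP_1}f\big)^2\le\gamma^2.\tag{4}$$
If an $\epsilon$-LDP protocol with $n$ users distinguishes $gP_0$ from $gP_1$ with error at most $1/3$ for $\Pi$-almost every $g$, then $n\epsilon^2e^{n\epsilon^2/2}\ge c/\gamma$, with $c$ absolute.

*Proof.* Include the public coins in the transcript $t$, and let $Q$ be its law when every user holds $0$. Given the coins, the probability of a transcript is a product of one factor per user. On input $(x_1,\dots,x_n)$, its density relative to $Q$ is therefore $\prod_i\ell_i(t,x_i)$ with $\ell_i(t,0)=1$. Privacy gives $\ell_i\in[e^{-\epsilon},e^\epsilon]$.

Fix $g$ and put $r_i^j(t)=\mathbb E_{gP_j}\ell_i(t,X)$. Any product with at most one such factor per user is a transcript density, so it has $Q$-expectation one. On $[e^{-\epsilon},e^\epsilon]$ we have $r^2\le2r\cosh\epsilon-1$. Expanding the product gives
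$$\mathbb E_Q\prod_i(r_i^0)^2\le(2\cosh\epsilon-1)^n\le e^{n\epsilon^2}.\tag{5}$$

Let $\mathbb E_0$ be expectation over the transcript under $gP_0$. Since $\mathbb E_0[r_i^1/r_i^0]=1$, the Kullback–Leibler divergence between the two transcript laws equals
$$\sum_i\mathbb E_0\Big[\frac{r_i^1}{r_i^0}-1-\log\frac{r_i^1}{r_i^0}\Big]\le C\epsilon^2\sum_i\mathbb E_0\,D_i^2.$$
Here $D_i(g,t)$ is the difference in (4) for $f=(\ell_i(t,\cdot)-1)/(e^\epsilon-1)$.

Under $\Pi\otimes Q$, this $f$ is independent of $g$. As $|D_i|\le2$, we get $\mathbb E_{\Pi\otimes Q}D_i^4\le4\gamma^2$. Cauchy–Schwarz and (5) give $\mathbb E_g\mathbb E_0D_i^2\le2\gamma e^{n\epsilon^2/2}$. By Pinsker's inequality, a successful test requires divergence at least $2/9$. ∎

### 6.1 Lower Bounds for Confounded Problems

It remains to construct the prior.

**Proposition 18.** Let $j\in\{1,2\}$, and let $P_0,P_1$ be regular with $T_{V_j}P_0=T_{V_j}P_1$. For every large integer $L$, some prior $\Pi$ on $S$ satisfies (4) with $\gamma\le CL^{-c}$. It is supported on $\|g\|\le L^C$ if $j=1$, and on $\|g\|\le\exp(L^C)$ if $j=2$.

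**The prior.** If $j=1$, put $\Sigma=N$, and call $s\in N$ *short* if $|\log s|\le L^2$. Take $\Pi=\mu^N_r$, with $r$ a sufficiently large power of $L$.

If $j=2$, put $\Sigma=S$, and call $s\in S$ *short* if $\|s\|\le e^{L^2}$. Let $\Pi$ be the law of $ha$, where $h\sim\mu^N_{\exp(L^6)}$ and, independently, $\log a$ is uniform in the ball of radius $L^5$ in the Lie algebra of $A$.

In both cases,
$$d_{\rm TV}(gs,g)\le\tfrac12L^{-2}\qquad\text{for }g\sim\Pi\text{ and short }s.$$
For $j=1$ this is Fact 6(1). For $j=2$, write $s=h'a'$, so that $has=h(ah'a^{-1})\,aa'$. The change in the law of the diagonal part is $O(L^{-3})$. Given $a$, the change in the other part is at most $e^{CL^5-L^6}$. The support bounds follow from the construction.

Let $\mathcal H$ be the real space $L^2(\Sigma)$ for right Haar measure, which is $dh\,da$ on $S$. The operators $(U_s\varphi)(g)=\varphi(gs)$ are unitary and satisfy $U_sU_{s'}=U_{ss'}$. The square root $w$ of the density of $\Pi$ is a unit vector, and $\|U_sw-w\|\le1/L$ for short $s$.

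Fix $f$ with $|f|\le1$, and define
$$F_z(g)=w(g)f(gz),\qquad F_P=\int F_z\,P(dz),\qquad F=F_{P_0}-F_{P_1}.$$
The left side of (4) is $\|F\|^2$. We have $\|F_z\|\le1$ and $\|F_P-F_{P'}\|\le2d_{\rm TV}(P,P')$. For short $s$,
$$\|U_sF_z-F_{sz}\|\le1/L,\qquad\|U_sF_P-F_{sP}\|\le1/L.\tag{6}$$
In particular, $F_z$ is nearly fixed by the short elements that fix $z$.

Let $Z\sim(P_0+P_1)/2$, and put
$$\psi_z(s)=\langle U_sF,F_z\rangle.$$
We will show that $\psi_Z$ barely changes when its argument is multiplied on the left by an element of $V_j$.

**Unipotent stabilizers.** Let $\zeta$ be the orthogonal projection onto $\mathfrak n_Z$ of an independent uniform point of the unit ball of $\mathfrak n$. Let $\tau$ be an independent standard normal. A few long steps in these random directions spread over all of $V_1$.

**Claim 19.** Suppose $k=\dim V_1\ge1$. With independent copies $(\tau_i,\zeta_i)$, put $H=\prod_{i=1}^k\exp(L\tau_i\zeta_i)$. Then $d_{\rm TV}(Hh,H)\le CL^{-c}$ for all $h\in V_1$ with $|\log h|\le1$.

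*Proof.* Use the dilations $\Lambda_r$ of $\mathfrak v_1$, and now write $\tau=(\tau_1,\dots,\tau_k)$. For fixed $\zeta_i$, both $\Lambda_{1/L}\log H$ and $\Lambda_{1/L}\log(Hh)$ are polynomial maps of $\tau$ of bounded degree. By BCH, their coefficients are within $O(1/L)$ of those of a single polynomial map $\Phi:\mathbb R^k\to\mathbb R^k$, which has bounded coefficients and does not depend on $L$ or $h$.

Indeed, the $\mathfrak w_p$-component of $\Phi$ is that of the degree-$p$ BCH term in the $\tau_i\zeta_i$. Every other contribution to this component has degree less than $p$ in $L$. Thus $\Phi$ is the logarithm of $\prod_i\exp(\tau_i\bar\zeta_i)$ in the associated graded group, where $\bar\zeta_i$ is the class of $\zeta_i$ modulo $[\mathfrak v_1,\mathfrak v_1]$.

We first show that $\mathcal J=\det\partial_\tau\Phi$ is not identically zero. The possible $\bar\zeta$ generate the graded Lie algebra, because the $\mathfrak n_z$ span $\mathfrak v_1$. Suppose a product of $p<k$ factors locally parametrizes a $p$-dimensional submanifold. If all the left-invariant fields $\bar\zeta$ were tangent to it everywhere, their brackets would be too, which is impossible. Some further factor therefore raises the rank. By induction, rank $k$ is attained.

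Projection onto $\mathfrak n_z$ is a rational function of $z$ where this kernel has minimal dimension. So $\mathcal J$ is a nonzero rational function of the underlying random vectors. By Fact 5,
$$\Pr[\,|\tau|>\rho\ \text{ or }\ |\mathcal J|<1/\rho\,]\le C\rho^{-c}.$$

For fixed $\zeta_i$, take a Lipschitz cutoff $\omega(\tau)\in[0,1]$ that equals one off this event. We can choose it supported on $\{|\tau|\le2\rho,\ |\mathcal J|\ge1/(2\rho)\}$, with $|\nabla\omega|\le C\rho^C$. Let $\Phi'$ be either of the two polynomial maps above, and put $\Phi_\theta=\Phi+\theta(\Phi'-\Phi)$ for $0\le\theta\le1$. If $\rho$ is a small enough power of $L$, then $|\det\partial\Phi_\theta|\ge1/(4\rho)$ on the support of $\omega$. For smooth $\varphi$ with $|\varphi|\le1$,
$$\frac{d}{d\theta}\mathbb E_\tau[\omega\,\varphi(\Phi_\theta)]=\mathbb E_\tau\big\langle\nabla(\varphi\circ\Phi_\theta),\ \omega\,(\partial\Phi_\theta)^{-1}(\Phi'-\Phi)\big\rangle.$$
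The second vector field and its derivatives are $O(\rho^C/L)$. Gaussian integration by parts therefore bounds the right side by $C\rho^C/L$. Integrating over $\theta$ and averaging over the $\zeta_i$ gives
$$d_{\rm TV}(\Phi'(\tau),\Phi(\tau))\le C\rho^{-c}+C\rho^C/L\le CL^{-c}.$$
Apply this to both maps. ∎

**Lemma 20.** For $s\in N$ and $h\in V_1$ with $|\log h|\le1$,
$$\mathbb E|\psi_Z(hs)-\psi_Z(s)|\le CL^{-c}.$$

*Proof.* We may assume $k=\dim V_1\ge1$. Put $\varphi=(I-U_h)U_sF$, so $\|\varphi\|\le4$. Let $B_\zeta=\mathbb E_\tau U_{\exp(L\tau\zeta)}$, with scalar $\tau$. This operator is the square of the self-adjoint contraction obtained by halving the variance of $\tau$. Hence $0\preceq B_\zeta\preceq I$.

The element $\exp(L\tau\zeta)$ fixes $Z$, and it is short when $|\tau|\le L$. By (6), $\|B_\zeta F_Z-F_Z\|\le2/L$. With $M=\mathbb EB_\zeta$, it follows that
$$\mathbb E|\langle\varphi,F_Z\rangle|\le\mathbb E\|B_\zeta\varphi\|+8/L\le\langle M\varphi,\varphi\rangle^{1/2}+8/L.$$
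As $M\succeq0$, Jensen's inequality for its spectral measure gives
$$\langle M\varphi,\varphi\rangle\le\|\varphi\|^{2-2/k}\langle M^k\varphi,\varphi\rangle^{1/k}.$$
Finally, $M^k(I-U_h)=\mathbb EU_H-\mathbb EU_{Hh}$ has operator norm at most $CL^{-c}$, by Claim 19. ∎

**Scaling stabilizers.** The next lemma is a quantitative form of Mautner's argument.

**Lemma 21.** Let $j=2$. For $s\in N$ and $h\in E$ with $|\log h|\le1$,
$$\mathbb E|\psi_Z(hs)-\psi_Z(s)|\le C\|s\|^CL^{-c}.$$

*Proof.* Fix $z\in\mathcal X$ and write $\nu=\nu(z)$. Since $|\psi_z|\le2$, Fact 5 reduces the lemma to
$$|\psi_z(hs)-\psi_z(s)|\le C(\|s\|\|\nu\|)^CL^{-1/2}.\tag{7}$$
Fix finitely many weight vectors $\xi$ that generate $\mathfrak e$ and whose weights are nontrivial on $A_0$. The elements $\exp(t\xi)$ with $|t|\le1$ generate $E$. Apply Fact 6(2) to $\nu^{-1}h\nu\in E$ and telescope. It suffices to prove (7), for all $s\in N$, when $h=\nu\exp(t\xi)\nu^{-1}$. We may also assume $\|s\|\|\nu\|\le L$, since otherwise (7) is trivial.

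Choose $a\in A_0$ with $a\xi a^{-1}=e^{-1}\xi$, and put $b=\nu a\nu^{-1}$. Since $a$ fixes $y(z)$, the element $b$ fixes $z$. Its powers up to $L$ are short. With $\varphi=(I-U_h)U_sF$, (6) gives
$$|\langle\varphi,F_z\rangle|\le\Big\|\frac1L\sum_{i=1}^LU_{b^i}\varphi\Big\|+\frac4L\le\Big(\frac2L\sum_{i=0}^{L-1}|\langle U_{b^i}\varphi,\varphi\rangle|\Big)^{1/2}+\frac4L.\tag{8}$$

The element $h_i=b^ihb^{-i}=\nu\exp(te^{-i}\xi)\nu^{-1}$ commutes with $h$, and $U_{b^i}\varphi=(I-U_{h_i})U_{b^is}F$. Therefore
$$|\langle U_{b^i}\varphi,\varphi\rangle|\le2\|(I-U_{h_i})\varphi\|\le4\|(I-U_{s^{-1}h_is})F\|.$$
The element $s^{-1}h_is$ is short and lies within $C(\|s\|\|\nu\|)^Ce^{-i}$ of the identity. By (6) and regularity, the last expression is at most
$$8/L+C(\|s\|\|\nu\|)^Ce^{-ci}.$$
Substituting into (8) proves (7). ∎

*Proof of Proposition 18.* Write $V=V_j$, and let $r$ be a small power of $L$. The group $V$ is generated by the elements treated in Lemma 20, together with those of Lemma 21 when $j=2$. By Fact 6(2) and telescoping, every $h$ in the support of $\mu_r^V$ satisfies
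$$\big|\|F\|^2-\langle U_hF,F\rangle\big|\le2\,\mathbb E|\psi_Z(I)-\psi_Z(h)|\le Cr^CL^{-c}.\tag{9}$$

We now use the assumption $T_VP_0=T_VP_1$. Couple $Z_0\sim P_0$ and $Z_1\sim P_1$ so that $T_V(Z_0)=T_V(Z_1)$. Then $Z_1=vZ_0$, where $v=\nu(Z_1)\nu(Z_0)^{-1}\in V$. By Fact 5, $\Pr[\|v\|>t]\le Ct^{-c}$. For an independent $H\sim\mu_r^V$, Fact 6(1) gives
$$d_{\rm TV}(HZ_0,HZ_1)\le\mathbb E\min(1,C\|v\|^C/r)\le Cr^{-c}.$$
All values of $H$ are short. So (6) yields $\|\mathbb E\,U_HF\|\le Cr^{-c}+2/L$. Averaging (9) over $H$, we obtain
$$\|F\|^2\le Cr^{-c}+Cr^CL^{-c}+4/L.$$
For a small enough power $r$ of $L$, this is at most $CL^{-c}$. No constant depends on $f$. ∎

**Theorem 22.** Fix a problem as in Definition 4, and let $R$ be sufficiently large. Every $\epsilon$-LDP test with $\epsilon\le1$ needs $\Omega(1/\epsilon^2)$ users. It needs $\Omega(\log\log R/\epsilon^2)$ if the problem is $V_2$-confounded, and $\Omega(\log R/\epsilon^2)$ if it is $V_1$-confounded.

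*Proof.* The first bound is Lemma 17 with $g=I$ and $\gamma=2$. For the others, fix a confounded pair $P_i=g_iP_i'$ with $P_i'\in\mathcal P_i$. Apply Proposition 18 with $L=\lfloor R^c\rfloor$ for $j=1$, or $L=\lfloor(\log R)^c\rfloor$ for $j=2$. For small $c$, every $g$ in the support of the prior has $\|gg_i\|\le R$. Lemma 17 gives $n\epsilon^2\ge c\log L-C$. ∎

This completes the proof of Theorem 11. In particular, a $V_1$-confounded test costs as much, up to constants, as locating the entire nuisance transformation with Algorithm 2. A $V_2$-confounded problem has no locally private test of any fixed sample size when $R=\infty$, although it has one in the central model.

## References

- N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- A. Bie, G. Kamath and V. Singhal. Private estimation with public data. *NeurIPS*, 2022.
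- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
- M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
- M. Christ. Hilbert transforms along curves, I: Nilpotent groups. *Annals of Mathematics*, 1985.
- L. Corwin and F. Greenleaf. *Representations of Nilpotent Lie Groups and Their Applications*. Cambridge, 1990.
- J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- M. Gaboardi, R. Rogers and O. Sheffet. Locally private mean estimation: Z-test and tight confidence intervals. arXiv:1810.08054, 2018.
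- M. Joseph, J. Kulkarni, J. Mao and Z. S. Wu. Locally private Gaussian estimation. *NeurIPS*, 2019.
- M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.
- G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
- V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *FOCS*, 2008.
- J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics*, 1957.
- E. Lehmann and J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
- F. Mautner. Geodesic flows on symmetric Riemann spaces. *Annals of Mathematics*, 1957.
- K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
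- S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
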